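# Partial Conjunction Testing Across Overlapping Studies with Arbitrary Test Statistics: A Single-Subject Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that share subjects can agree on a false finding. Without a model for the joint law of their test statistics, a replicability analysis must allow for arbitrary dependence, which charges as much for a small overlap as for a complete one. We determine the dependence that overlap can create among small $p$-values, for all tests that treat the subjects of a study symmetrically, and uniformly in the sample sizes. To first order, every pattern of joint significance across $n$ studies can be reproduced by a model in which a single outlying subject is responsible. When the significance levels differ by powers, the worst case is the value of an explicit allocation problem. We also prove a finite-sample overlap inequality and use it to construct O-Filter, a procedure for testing replication in $r$ of $n$ studies. It controls the familywise error rate, the per-family error rate or the false discovery rate under arbitrary dependence between features. It replaces the Bonferroni factor $n-r+1$ by a constant computed from the overlap counts. For sparse signals, when $r=n$ or the studies are weighted by size, no procedure controlling the per-family error rate attains a smaller constant.

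## 1 Introduction

A finding is more credible when several studies report it. The partial conjunction (PC) framework of Benjamini and Heller (2008) makes this precise by testing, for each of $m$ features, whether an effect is present in at least $r$ of $n$ studies. When effects are sparse, much power is gained by first filtering out unpromising features (Wang et al., 2022; Tran, 2026). These procedures need independent studies. Genetic association studies, however, often draw on the same biobanks.

Dey et al. (2025) asked whether filtering can be retained for such studies when only $p$-values are available. Their analysis of the e-Filter procedure assumes power-law bounds on certain null distributions. Section 3.1 shows that overlap does not imply these bounds, and that e-Filter can fail under any fixed positive overlap. This leaves a basic question open. How dependent can $p$-values be because of shared subjects, if the tests are unknown?

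In this paper we answer that question for small $p$-values, and we determine how much filtering can gain.

1. At comparable significance levels, the joint behavior of any collection of tests is, to first order, that of a model with one outlying subject (Theorem 1).
2. At levels that differ by powers, the worst case is obtained by dividing one unit of evidence among the subjects (Theorem 2).
3. Suppose a study shares a fraction $\rho\le 1/2$ of its subjects. If $A$ is its rejection event under the null and $B$ is any event of the other studies, then (Theorem 3)
$$\mathrm{pr}(A\cap B)\le \rho\,\mathrm{pr}(A)+\mathrm{pr}(A)^{1/2}\,\mathrm{pr}(B). \tag{1}$$

The last term in (1) has the form on which e-Filter relies. The first term is the cost of overlap, and it cannot be reduced. An extension of (1) to all overlap patterns yields the O-Filter procedure, which is valid in finite samples (Theorem 4) and has an optimal threshold (Theorem 5). All proofs are in the supplement.

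## 2 Partial conjunction hypotheses for overlapping studies

### 2.1 Problem setup

Study $i$ reports a $p$-value $P_{ij}$ for a base null $H_{0ij}$, where $i\le n$ and $j\le m$. For $2\le r\le n$, the PC null $H_{0j}^{r/n}$ states that fewer than $r$ of $H_{01j},\dots,H_{0nj}$ are false. For a procedure that rejects $R$ PC nulls, $V$ of them true, put $\mathrm{FWER}=\mathrm{pr}(V\ge1)$, $\mathrm{PFER}=E(V)$ and $\mathrm{FDR}=E\{V/\max(R,1)\}$.

Subject $k$ has a record $X_k$, in a standard Borel space, that holds all of that subject's measurements. Study $i$ uses a fixed set $\mathcal N_i$ of $N_i$ subjects. Write $D_k=\{i:k\in\mathcal N_i\}$ for the studies that use subject $k$.

An *event of study $i$* is an event determined by $(X_k)_{k\in\mathcal N_i}$. It is *symmetric* if it is a permutation-invariant event of identically distributed variables $Y_k=g_k(X_k)$, $k\in\mathcal N_i$.

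**Assumption 1.** The records are independent, and each $P_{ij}$ is a function of the records of study $i$.

**Assumption 2.** If $H_{0ij}$ is true, then for every $x$ the event $\{P_{ij}\le x\}$ is symmetric and has probability at most $x$.

Independence of the records is assumed throughout. Assumption 2 covers any valid test on an i.i.d. sample that ignores the order of the subjects. Nothing further is assumed about non-null studies. Measurements on one subject may be arbitrarily dependent, so linkage disequilibrium is unrestricted and the studies may examine different traits.

### 2.2 Existing bounds

Under arbitrary dependence, the standard PC $p$-value is $(n-r+1)P_{(r)j}$. Bogomolov (2023) studies multiple testing with dependent PC $p$-values. Corrections that use the overlap counts, such as that of Lin and Sullivan (2009), rely on joint normality.

Two distribution-free tools come closer to our problem. Let $\rho_1,\rho_2$ be the shared fractions of two studies.

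- For symmetric statistics of an i.i.d. pool, the maximal correlation is $(\rho_1\rho_2)^{1/2}$ (Dembo et al., 2001; Guo and Zhang, 2022). The resulting tail bound is sharp to first order for equal sizes and equal levels. It deteriorates when $B$ is much more likely than $A$, as a filtering event typically is.
- Shearer's entropy inequality (Chung et al., 1986), used as in Gavinsky et al. (2015), gives $\mathrm{pr}(B\mid A)\le[\rho_1\log\{1/\mathrm{pr}(A)\}+\log 2]/\log\{1/\mathrm{pr}(B)\}$. This identifies the constant in (1) at comparable levels, with a logarithmic remainder.

Neither bound describes the possible joint laws for $n$ studies or gives the worst case at all levels.

Several of our ingredients are borrowed. The outlier models below are common-shock models in the sense of Marshall and Olkin (1967), and Gui et al. (2025) observe tail dependence for particular tests of overlapping gene sets. The proofs of Theorems 1 and 2 refine the chain-rule proof of Shearer's inequality. The proof of (1) compares disjoint subsamples, as in stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013; Beinrucker et al., 2016), and uses Lovász's (1979) spectral proof of the Erdős–Ko–Rado theorem.

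## 3 The O-Filter procedure

### 3.1 Motivation

Take two studies of size $N$ that share a fraction $\rho>0$ of their subjects, and let all base nulls be true. With independent uniform variables $U_{jk}$, put
$$P_{ij}=1-\Big(1-\min_{k\in\mathcal N_i}U_{jk}\Big)^N .$$
These $p$-values are exactly uniform and independent across features. The shared subjects alone give
$$\mathrm{pr}\{\max(P_{1j},P_{2j})<t\}\ge 1-(1-t)^\rho\ge\rho t .$$

For $n=r=2$ and calibrator $\kappa x^{\kappa-1}$, e-Filter rejects when $\max_iP_{ij}$ is below a data-driven threshold. That threshold is at least $t$ whenever
$$\kappa^{-1}t^{1-\kappa}\max\big[1,\#\{j:\min_iP_{ij}<t\}\big]\le\alpha .$$
At $t=m^{-1}\log m$ the count is $O_p(\log m)$, so this holds with probability tending to one. Some feature has $\max_iP_{ij}<t$ with probability at least $1-m^{-\rho}$. Hence the FWER and FDR tend to one for every fixed $\kappa\in(0,1)$.

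The example lies outside Assumption 1 of Dey et al. (2025). That assumption requires $\mathrm{pr}(\min_iP_{ij}\le x)\ge x^{d_2}$ for some $d_2<1$, whereas this probability is at most $2x$ when both base nulls are true.

A valid filter must therefore allow for a number of false replications proportional to $mt$. O-Filter does so, and limits the number of retained features so that the remaining error is small.

### 3.2 Formal definitions

Fix study weights $\omega_i\in(0,1]$. For a set $I$ of $n-r+1$ studies, put
$$y_k^I=\frac{\mathbb I(|D_k|\ge r)}{r-|D_k\setminus I|},\qquad 
\Lambda=\max_{|I|=n-r+1}\ \sum_{i\in I}\frac{\omega_i}{N_i}\sum_{k\in\mathcal N_i}y_k^I .$$
This applies Rüger's (1978) order-statistic bound one subject at a time. We always have $\Lambda\le n-r+1$. If the weights equal one, and the studies share only a common cohort forming a fraction $\rho$ of each, then $\Lambda=\rho(n-r+1)$. If no subject belongs to $r$ studies, then $\Lambda=0$.

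For $\rho\in[0,1)$, let $u(\rho)$ be the largest of $1/2,1/4,1/8,\dots$ not exceeding $1-\rho$. Consider the fractions
$$\rho^I_{i,d}=\#\{k\in\mathcal N_i:y_k^I\ge1/d\}/N_i\qquad(i\in I,\ 1\le d\le r).$$
Let $\rho^*$ be the largest of them that is below one, or zero if there is none. Put
$$v=\frac{u(\rho^*)}{r-1},\qquad \beta=(n-r+1)\binom{n-1}{r-1}+(r-2)\binom n{r-1}.$$

**Definition 1 (O-Filter).** Fix $\eta>0$. Let $\mathrm{rk}_{ij}=\#\{h:P_{ih}\le P_{ij}\}$ and
$$F_{ij}=\left(\frac{n\beta\,\mathrm{rk}_{ij}}{\eta m}\right)^{1/(1-v)}.$$
Let $S_j$ be the $r$th smallest of $\max(P_{ij}/\omega_i,F_{ij})$, $i\le n$, and put $P_j^*=(\Lambda+\eta)S_j$.

1. *O-Filter PFER* rejects $H_{0j}^{r/n}$ if $P^*_j\le\alpha/m$.
2. *O-Filter FDR* applies the Benjamini–Hochberg (BH) procedure to the $P_j^*$ at level $\alpha/h_m$, where $h_m=\sum_{j\le m}1/j$.

For example, take two equally large studies with 10% overlap, unit weights, $m=10^6$, $\eta=0.1$ and PFER level 25. O-Filter rejects when both $p$-values are at most $1.25\times10^{-4}$ and both ranks are at most 559. The Bonferroni PC threshold is five times smaller.

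## 4 Theory

### 4.1 The dependence that overlap can create

Below, $c_n$ denotes a constant depending only on $n$. For events $A_1,\dots,A_n$ and nonempty $J\subseteq\{1,\dots,n\}$, the *pattern probability* $p_J$ is the probability that $A_i$ occurs exactly for $i\in J$.

**Definition 2.** Fix a set $I$ of studies and levels $t_i$, $i\in I$. In an *outlier model*, the subjects independently receive random marks $J_k\subseteq D_k$, possibly empty, such that
$$\mathrm{pr}(i\in J_k)=t_i/N_i\qquad(i\in I,\ k\in\mathcal N_i).$$
The event of study $i$ is that some mark contains $i$.

For $i\in I$ this event is symmetric and has probability at most $t_i$. The next theorem shows that, to first order, no other kind of dependence is possible.

**Theorem 1 (single-subject principle).** *Let $A_i$ be an event of study $i$ with $t_i=\mathrm{pr}(A_i)\le s\le1/n$, for $i\le n$. Suppose that $A_i$ is symmetric for $i\in I$. Then there is an outlier model with levels $(t_i)_{i\in I}$ whose pattern probabilities $p_J^*$ satisfy*
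$$\sum_{J\neq\emptyset}|p_J-p_J^*|\le \frac{c_n\,s}{\log(1/s)} .$$

The error is $o(s)$ uniformly over sample sizes, overlap patterns, distributions and tests. Worst-case calculations therefore separate over subjects. For instance, if all $n$ studies are null and are tested at levels $t_i\le s$, the largest probability that at least $r$ of them reject is
$$\sum_k\max\Big\{\sum_{J\subseteq D_k,\,|J|\ge r}q(J):\ q\ge0,\ \sum_{J\ni i}q(J)\le t_i/N_i\text{ for }i\in D_k\Big\}+o(s).$$
For two studies this is $\min(\rho_1t_1,\rho_2t_2)+o(s)$. Maximal correlation gives the geometric mean in place of the minimum.

A filtering event can be far more likely than a rejection, so we next allow the levels to differ by powers. For $\gamma=(\gamma_2,\dots,\gamma_n)$, let $\Gamma_t(\gamma)$ be the supremum of $\mathrm{pr}(B_2\cap\dots\cap B_n\mid A)$. The supremum is over all laws of the records, all symmetric events $A$ of study 1 with $\mathrm{pr}(A)=t$, and all events $B_l$ of study $l$ with $\mathrm{pr}(B_l)\le t^{\gamma_l}$.

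Put $C_l=\mathcal N_1\cap\mathcal N_l$, let $\pi$ be a uniformly random permutation of $\mathcal N_1$, and define
$$\Psi(\gamma)=\sup_w\ \mathrm{pr}\Big(\sum_{k\in C_l}w_{\pi(k)}\ge\gamma_l\ \text{ for }l=2,\dots,n\Big),$$
where $w$ ranges over probability vectors on $\mathcal N_1$.

**Theorem 2.** *For $t\in(0,1)$, $\gamma\in[0,1]^{n-1}$ and $\epsilon=c_n\{\log(1/t)\}^{-1/6}$,*
$$\Psi(\gamma+\epsilon\mathbf 1)-\epsilon\ \le\ \Gamma_t(\gamma)\ \le\ \Psi(\gamma-\epsilon\mathbf 1)+\epsilon .$$

Thus the evidence $\log(1/t)$ behind a false discovery can be divided among the subjects. Another study inherits at most the shares of the subjects it contains.

For two studies with shared fraction $\rho=\rho_1\in(0,1)$, three cases show how the size of the filter matters.

- If $\gamma\le\rho$, uniform weights give $\Psi(\gamma)=1$. So loose a filter offers no protection.
- If $\gamma\le1/d$ and $d\le N_1$, then $d$ equal weights give $\Psi(\gamma)\ge1-(1-\rho)^d$.
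- If $\rho\le1/2<\gamma\le 1$, any two sets of weight at least $\gamma$ intersect. The Erdős–Ko–Rado theorem then gives $\Psi(\gamma)=\rho$.

Evaluating $\Psi$ for general $\gamma$ is the fractional matching problem studied by Alon et al. (2012).

### 4.2 An explicit upper bound on the probability of a false replication

Error control requires a bound with an explicit remainder that can be summed over features.

**Theorem 3 (overlap inequality).** *Let $A$ be a symmetric event of study $i$. Let $C\subseteq\mathcal N_i$ have $\rho N_i<N_i$ elements, and let $B$ be determined by the subjects in $C$ and those outside $\mathcal N_i$. Then*
$$\mathrm{pr}(A\cap B)\le\rho\,\mathrm{pr}(A)+\mathrm{pr}(A)^{u(\rho)}\,\mathrm{pr}(B).$$

Outlier models show that the coefficient $\rho$ cannot be lowered. For $0<\rho\le1/2$ the exponent $1/2$ cannot be raised, by Theorem 2 with two equal weights and $\gamma$ slightly below $1/2$.

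**Proposition 1.** *Let $E_l$ be an event of study $l$, for $l\le n$, and let $|I|=n-r+1$. Suppose that for each $i\in I$ there is a symmetric event $A_i\supseteq E_i$ of study $i$ with $\mathrm{pr}(A_i)\le\omega_it$. Then*
$$\mathrm{pr}(\text{at least }r\text{ of }E_1,\dots,E_n\text{ occur})\le\Lambda t+\beta t^v\max_l\mathrm{pr}(E_l).$$

### 4.3 FWER, PFER and FDR control

**Theorem 4.** *Under Assumptions 1 and 2, for all $x>0$,*
$$\sum_{j:\,H_{0j}^{r/n}\text{ true}}\mathrm{pr}(P_j^*\le x)\le mx. \tag{2}$$
*Consequently, O-Filter PFER controls the PFER and FWER at level $\alpha$, and O-Filter FDR controls the FDR at level $\alpha$. If BH is applied at level $\alpha$ itself, and $R/k_m\to1$ in probability for some constants $k_m\ge1$, then $\limsup_m\mathrm{FDR}\le\alpha$.*

Inequality (2) says that the $P_j^*$ are compound $p$-values (Armstrong, 2022; Ignatiadis et al., 2024). The passage from (2) to error control follows these authors and Benjamini and Yekutieli (2001).

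### 4.4 Optimality

Let $T_j$ be the $r$th smallest of $P_{ij}/\omega_i$, $i\le n$. This is the PC statistic before filtering.

**Theorem 5.** *Suppose that $\Lambda>0$, and that $r=n$ or $\omega_i\propto N_i$. For every $t\in(0,1/n]$ and $\varepsilon\in(0,1)$ there is a mixture of models satisfying Assumptions 1 and 2 with the following properties.*

1. *The features are independent, and each PC null is false with probability $\varepsilon$.*
2. *Every false PC null has $T_j\le t$, and $\mathrm{pr}(P_{ij}<1)\le\varepsilon+nt$ for all $i,j$.*
3. *Every procedure based on the $p$-values that controls the PFER at level $\alpha$ under Assumptions 1 and 2 has power*
$$\frac{E(R-V)}{\varepsilon m}\le\frac{\alpha}{(1-\varepsilon)\,m\,(1-e^{-\Lambda t})}.$$

O-Filter matches this bound for sparse signals. Fix $\Lambda$, $v$ and $\delta\in(0,1)$, and take $\eta=\delta\Lambda$. Let $t\to0$ with $m\varepsilon\to\infty$ and $\varepsilon=o(t^{1-v})$, allowing $\alpha$ to vary. Suppose each study has $O\{m(\varepsilon+t)\}$ $p$-values at most $t$ in expectation, as in Theorem 5.

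By Markov's inequality, with probability tending to one, $P_{ij}\le t$ implies $F_{ij}\le t$ for all $i,j$. If $\Lambda mt\le(1-\delta)\alpha$, O-Filter then rejects every feature with $T_j\le t$. If instead $\Lambda mt\ge(1+\delta)\alpha$, Theorem 5 bounds the power of every valid procedure away from one. The exact boundary is therefore
$$t=\frac{\alpha}{\Lambda m}.$$
When $\alpha$ is proportional to the number of signals, we have $t\asymp\varepsilon$, and the sparsity condition reduces to $\varepsilon\to0$.

## 5 Discussion

For sparse signals, filtering under overlap reduces the multiplicity from $(n-r+1)m$ to $\Lambda m$. In the setting of Theorem 5, any larger guaranteed gain must come from further assumptions.

Our approach has two main limitations. *First*, a null study must treat its shared and unshared subjects alike. Assumption 2 does not cover stratified sampling, designs in which all controls are shared, or meta-analyses that handle a shared cohort separately. Some restriction of this kind is necessary, because two tests that use only the shared subjects can coincide.

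*Second*, the exponent $v$ is small when $r$ is large or an overlap is nearly complete. The filter then retains few features at practical levels, and O-Filter can reject fewer hypotheses than the Bonferroni method. This can also happen when signals are dense. We have not evaluated the procedure by simulation.

Natural next steps are a stratified version of Theorem 1, a polynomial error rate in that theorem, and the best exponent in Proposition 1.

## References

Alon, N., Frankl, P., Huang, H., Rödl, V., Ruciński, A. and Sudakov, B. (2012). Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels. *J. Combin. Theory Ser. A* 119, 1200–1215.

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

Beinrucker, A., Dogan, Ü. and Blanchard, G. (2016). Extensions of stability selection using subsamples of observations and covariates. *Stat. Comput.* 26, 1059–1077.

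Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64, 1215–1222.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Bogomolov, M. (2023). Testing partial conjunction hypotheses under dependency, with applications to meta-analysis. *Electron. J. Stat.* 17, 102–155.

Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 23–37.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

Dey, M., Banerjee, T., Bhuyan, P. and Majumdar, A. (2025). Multiple testing of partial conjunction hypotheses for assessing replicability across dependent studies. arXiv:2511.04130.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47, 99–108.

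Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* 150. arXiv:1904.12897.

Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.

Lin, D.-Y. and Sullivan, P. F. (2009). Meta-analysis of genome-wide association studies with overlapping subjects. *Am. J. Hum. Genet.* 85, 862–872.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1–7.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 30–44.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72, 417–473.

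Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25, 171–178.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75, 55–80.

Tran, N. (2026). Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.

Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *Ann. Statist.* 50, 1890–1909.

---

# Supplementary Material

## A Proofs of the results in Section 4

### A.1 Proof of Theorem 1

Put $L=\log(1/s)$. For $i\in I$, let $Y_{ik}$, $k\in\mathcal N_i$, be the i.i.d. variables that define $A_i$. For $i\notin I$, put $Y_{ik}=X_k$.

**Step 1: dividing information among subjects.** Let $Q$ be a law of the records with bounded density with respect to $\mathrm{pr}$. Order all subjects uniformly at random, and let $U_k$ be the set of predecessors of $k$. Define
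$$\phi_k(Q)=E\,\mathrm{KL}\big(Q_{X_{U_k},X_k}\,\big\|\,Q_{X_{U_k}}\otimes\mathrm{pr}_{X_k}\big),$$
where subscripts denote marginal laws and the expectation is over the order. For $k\in\mathcal N_i$, define $\phi_{ik}(Q)$ in the same way from $Y_{ik}$ and $(Y_{ih})_{h\in U_k\cap\mathcal N_i}$. Put $\phi_{ik}=0$ for $k\notin\mathcal N_i$. We use four facts.

- (a) By the chain rule, $\sum_k\phi_k(Q)=\mathrm{KL}(Q\|\mathrm{pr})$, and $\sum_k\phi_{ik}(Q)$ is the corresponding divergence for $(Y_{ik})_{k\in\mathcal N_i}$.
- (b) By data processing, $0\le\phi_{ik}\le\phi_k$.
- (c) By joint convexity of KL, $\phi_{ik}$ is convex in $Q$.
- (d) For $i\in I$ with $t_i>0$, the $Y_{ik}$ are exchangeable given $A_i$. Hence $\phi_{ik}\{\mathrm{pr}(\cdot\mid A_i)\}=N_i^{-1}\log(1/t_i)\ge L/N_i$ for $k\in\mathcal N_i$.

**Step 2: candidate mark probabilities.** Let $Q_J$ be the conditional law given pattern $J$, and put
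$$q_k(J)=\frac{p_J}{L}\min_{i\in J}\phi_{ik}(Q_J),$$
with $q_k(J)=0$ if $p_J=0$. This vanishes unless $J\subseteq D_k$. For $i\in J$ the law $Q_J$ is supported on $A_i$, so (a) and (b) give
$$L\le\sum_k\phi_{ik}(Q_J)\le\sum_k\phi_k(Q_J)=L+\log(s/p_J). \tag{A1}$$
Now $\min_{i\in J}\phi_{ik}\ge\phi_k-\sum_{i\in J}(\phi_k-\phi_{ik})$ and $p\log(s/p)\le s$. Therefore
$$\sum_kq_k(J)\ge p_J-ns/L. \tag{A2}$$

For $i\in I$ and $k\in\mathcal N_i$, put $\psi_{ik}=L^{-1}\sum_{J\ni i}p_J\phi_{ik}(Q_J)$. Then $\sum_{J\ni i}q_k(J)\le\psi_{ik}$. Since $\sum_{J\ni i}p_JQ_J=t_i\,\mathrm{pr}(\cdot\mid A_i)$, facts (c) and (d) give $\psi_{ik}\ge t_i/N_i$. By (A1),
$$\sum_{k\in\mathcal N_i}(\psi_{ik}-t_i/N_i)\le\frac1L\sum_{J\ni i}p_J\log(s/p_J)\le2^ns/L .$$

**Step 3: adjusting the margins.** By the last display, we can lower the $q_k(J)$ by a total of at most $n2^ns/L$ so that
$$\sum_{J\ni i}q_k(J)\le t_i/N_i\qquad(i\in I,\ k\in\mathcal N_i). \tag{A3}$$
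Whenever $\sum_kq_k(J)>p_J$, scale these numbers down so that their sum is $p_J$. By (A2), the total deficit $\Delta=\sum_J\{p_J-\sum_kq_k(J)\}$ is at most $2n2^ns/L$.

For each $i\in I$, the slack in (A3) sums over $k$ to at most $\Delta$. Add this slack to $q_k(\{i\})$. Then (A3) holds with equality, and
$$\sum_J\Big|p_J-\sum_kq_k(J)\Big|\le(n+1)\Delta .$$
For every study $i$ we have $\sum_k\sum_{J\ni i}q_k(J)\le t_i$, so $\sum_{k,J}q_k(J)\le ns\le1$. Thus $\mathrm{pr}(J_k=J)=q_k(J)$ defines an outlier model.

Let $Z$ be its number of nonempty marks. If $Z\le1$, the indicator of pattern $J$ equals $\#\{k:J_k=J\}$. Hence
$$\sum_J\Big|p^*_J-\sum_kq_k(J)\Big|\le E\{(1+Z)\mathbb I(Z\ge2)\}\le2E\{Z(Z-1)\}\le2n^2s^2 .$$
Since $s^2\le s/L$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Put $N=N_1$, $L=\log(1/t)$ and $\delta=L^{-1/6}$. By enlarging $c_n$, we may assume that $L$ exceeds an absolute constant. Write $x(C)=\sum_{k\in C}x_k$ for a vector $x$.

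**Upper bound, step 1: signed weights.** Let $Y_1,\dots,Y_N$ be the variables defining $A$, and let $Q=\mathrm{pr}(\cdot\mid A)$. Put $M_k=\mathrm{pr}(A\mid Y_1,\dots,Y_k)$ and $z_k=M_k/M_{k-1}$, with $z_k=1$ if $M_{k-1}=0$. Then $Q$ has density $\prod_kz_k$. Under $Q$, the variables $W_k=\log z_k$ satisfy
$$\sum_kW_k=L,\qquad E_Q(e^{-W_k}\mid Y_1,\dots,Y_{k-1})\le1. \tag{A4}$$
For any set $C$ and any function $b(Y_C)\ge0$,
$$E_Q\{b\,e^{-W(C)}\}\le E\Big(b\prod_{k\notin C}z_k\Big)=E(b). \tag{A5}$$
The equality follows by integrating out $Y_N,\dots,Y_1$ in turn. For $k\notin C$, the function $b$ does not involve $Y_k$, and $z_k$ has conditional mean one.

By independence, $b_l=\mathrm{pr}(B_l\mid Y_1,\dots,Y_N)$ depends only on $Y_{C_l}$. Also $E(b_l)\le t^{\gamma_l}$ and $\mathrm{pr}(\bigcap_lB_l\mid A)\le E_Q\min_lb_l$. Since the $Y_k$ are exchangeable under $Q$, we may replace each $Y_k$ in the $b_l$ by $Y_{\pi(k)}$, with $\pi$ independent of the data. Applying (A5) to the set $\pi C_l$ gives
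$$\mathrm{pr}\Big(\bigcap_lB_l\,\Big|\,A\Big)\le Q\{W(\pi C_l)\ge(\gamma_l-\delta)L\text{ for all }l\}+ne^{-\delta L}. \tag{A6}$$

**Step 2: nonnegative weights.** Put $H=L^{1/3}$, $W'_k=W_k\mathbb I(W_k>H)$, $W''_k=W_k-W_k'$ and $Z=\sum_kW_k'$.

The function $\chi(x)=x-1+e^{-x}$ is nonnegative. It is at least $x^2/(2+H)$ for $x\le H$, and at least $H-1$ for $x>H$. By (A4), $E_Q\sum_k\chi(W_k)\le L$. Writing $\theta_k=Q(W_k>H\mid Y_1,\dots,Y_{k-1})$, we obtain
$$E_Q\sum_k(W_k'')^2\le(2+H)L,\qquad E_Q\sum_k\theta_k\le L/(H-1).$$
Again by (A4), the conditional mean of $e^{-W_k''}$ is at most $1+\theta_k\le e^{\theta_k}$. Hence $E_Q\exp(Z-L-\sum_k\theta_k)\le1$, and
$$E_Q(Z-L)_+\le1+L/(H-1).$$

Define the probability vector
$$w_k=\frac{W_k'+(L-Z)_+/N}{\max(L,Z)},$$
which does not depend on $\pi$. Put $\Delta_l=W''(\pi C_l)-(L-Z)|C_l|/N$. Given the data, $\Delta_l$ is a centered sum over a simple random sample, with variance at most $\sum_k(W_k'')^2$. Moreover,
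$$W(\pi C_l)\le L\,w(\pi C_l)+(Z-L)_++|\Delta_l| .$$
The last two terms have expectation $O(L^{2/3})=O(\delta^2L)$. So, outside an event of probability $O(n\delta)$, their sum is at most $\delta L$ for every $l$. The right side of (A6) is therefore at most $\Psi(\gamma-2\delta\mathbf 1)+O(n\delta)$.

**Lower bound.** Fix a probability vector $w$ and put $K=\lceil\delta^{-3}\rceil$. Let $w'$ be the empirical distribution of $K$ independent draws from $w$. For any set $C$, the variance of $w'(C)$ is at most $1/K$. By Chebyshev's inequality, some realization of $w'$ satisfies
$$\mathrm{pr}\{w'(\pi C_l)\ge\gamma_l+\delta\text{ for all }l\}\ge\mathrm{pr}\{w(\pi C_l)\ge\gamma_l+2\delta\text{ for all }l\}-n\delta. \tag{A7}$$
Let $a_1,\dots,a_d\ge1/K$ be its nonzero entries, where $d\le\min(K,N)$.

For $\tau\le(2K)^{-K}$, independently give each subject type $h\in\{1,\dots,d\}$ with probability $\tau^{a_h}/N$, and type 0 otherwise. Let $A$ be the symmetric event that each nonzero type occurs exactly once in study 1. Since $\sum_h\tau^{a_h}\le1/2$,
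$$\mathrm{pr}(A)=\frac{N!}{(N-d)!\,N^d}\,\tau\Big(1-\sum_h\frac{\tau^{a_h}}N\Big)^{N-d}\in[\,e^{-K}\tau/2,\ \tau\,].$$
As $K=O(L^{1/2})$, we have $2e^Kt\le(2K)^{-K}$ for large $L$. By continuity, some $\tau\le2e^Kt$ gives $\mathrm{pr}(A)=t$.

Give type $h$ the weight $a_h$. Let $B_l$ be the event that the distinct nonzero types present in $C_l$ have total weight at least $\gamma_l+\delta$. It is empty if $\gamma_l+\delta>1$. Otherwise a union bound over sets of types gives
$$\mathrm{pr}(B_l)\le2^K\tau^{\gamma_l+\delta}\le2(2e)^Ke^{-\delta L}t^{\gamma_l}\le t^{\gamma_l}$$
for large $L$. Given $A$, the nonzero types occupy uniformly random distinct positions. So $\mathrm{pr}(\bigcap_lB_l\mid A)$ equals the left side of (A7). Taking the supremum over $w$ completes the proof. ∎

### A.3 Proof of Theorem 3

Let $Y_1,\dots,Y_N$ be the variables defining $A$, and assume $t=\mathrm{pr}(A)>0$. By independence, $b=\mathrm{pr}(B\mid Y_1,\dots,Y_N)$ depends only on $Y_C$. Averaging $b$ over permutations of its arguments changes neither $E(b)=\mathrm{pr}(B)$ nor $E(\mathbb I_Ab)=\mathrm{pr}(A\cap B)$. It therefore suffices to prove that
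$$E\{\mathbb I_A\,b(Y_C)\}\le\rho t+t^{u(\rho)}s,\qquad s=E\,b(Y_C), \tag{A8}$$
for every symmetric $b$ with values in $[0,1]$. The left side is the same for all sets $C$ of size $\rho N$. The case $\rho=0$ is immediate.

**The case $0<\rho\le1/2$.** The Kneser graph joins two sets of size $\rho N$ when they are disjoint. Its adjacency matrix, divided by the degree, has least eigenvalue $-\rho/(1-\rho)$ (Lovász, 1979).

Let $U$ be the average of $b(Y_C)$ over all such sets. Let $U_2$ be the average of $b(Y_C)b(Y_{C'})$ over disjoint pairs. Decompose the function $C\mapsto b(Y_C)$ into its mean and a centered part. Since $b^2\le b$, the eigenvalue bound gives
$$U_2\ge U^2-\frac{\rho}{1-\rho}(U-U^2)=\frac{U(U-\rho)}{1-\rho}.$$
As $U_2\ge0$, it follows that $(U-\rho)_+^2\le U_2$. Disjoint subsamples are independent, so $E(U_2)=s^2$. By the Cauchy–Schwarz inequality,
$$E(\mathbb I_Ab)=E(\mathbb I_AU)\le\rho t+E\{\mathbb I_A(U-\rho)_+\}\le\rho t+t^{1/2}s .$$

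**The case $\rho>1/2$.** We use induction on $\log_2\{1/u(\rho)\}$, noting that $u(2\rho-1)=2u(\rho)$. Choose sets $C,C'$ of size $\rho N$ that cover the study. Their intersection $D$ has size $(2\rho-1)N$.

Put $b=b(Y_C)$, $b'=b(Y_{C'})$ and $\delta=t^{u(\rho)}$. Given $Y_D$, the variables $b$ and $b'$ are independent with a common mean $a(Y_D)$, which is a symmetric function. Thus
$$E\{bb'\,\mathbb I(a\le\delta)\}=E\{a^2\mathbb I(a\le\delta)\}\le\delta s,\qquad \mathrm{pr}(a>\delta)\le s/\delta .$$
Use $b+b'\le1+bb'$, and apply the induction hypothesis to $\mathbb I(a>\delta)$. This gives
$$2E(\mathbb I_Ab)\le t+\delta s+E\{\mathbb I_A\mathbb I(a>\delta)\}\le t+\delta s+(2\rho-1)t+\delta^2\frac s\delta=2\rho t+2\delta s,$$
which is (A8). ∎

### A.4 Proof of Proposition 1

Put $s=\max_l\mathrm{pr}(E_l)$. If at least $r$ events occur, then some $E_i$ with $i\in I$ occurs. The probability is therefore at most $(n-r+1)s\le\beta s$, which settles the case $t\ge1$. Assume $0<t<1$ and put $\delta=t^v$.

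**Step 1: passing to common subjects.** Suppose that an event $G$ is determined by a set $T$ of subjects, and put $G'=\{\mathrm{pr}(G\mid X_{T\cap\mathcal N_l})>\delta\}$. By independence, $\mathrm{pr}(G\mid X_{\mathcal N_l})=\mathrm{pr}(G\mid X_{T\cap\mathcal N_l})$. Hence
$$\mathrm{pr}(G')\le\mathrm{pr}(G)/\delta,\qquad\mathrm{pr}\{(G\cap E_l)\setminus G'\}\le\delta s .$$
For a set $J'$ of $r-1$ studies, start from one of their events and apply this step with each of the other $r-2$. We obtain an event $G_{J'}$, determined by the subjects in $\bigcap_{l\in J'}\mathcal N_l$, such that
$$\mathrm{pr}(G_{J'})\le s\delta^{2-r},\qquad \mathrm{pr}\Big\{\Big(\bigcap_{l\in J'}E_l\Big)\setminus G_{J'}\Big\}\le(r-2)\delta s .$$
Let $\mathcal E$ be the union of these exceptional events over all $J'$.

**Step 2: applying the overlap inequality.** For $i\in I$ and $d\le r$, let $G_{i,d}$ be the union of the $G_{J\setminus\{i\}}$ over sets $J\ni i$ with $|J|=r$ and $|J\cap I|\le d$. A subject $k\in\mathcal N_i$ involved in this event has $D_k\supseteq J$ for one such $J$, and so $y_k^I\ge1/d$. Theorem 3, together with $t^{u(\rho^*)}\delta^{2-r}=\delta$, gives
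$$\mathrm{pr}(A_i\cap G_{i,d})\le\rho^I_{i,d}\,\omega_it+\binom{n-1}{r-1}\delta s. \tag{A9}$$
If $\rho^I_{i,d}=1$, this bound is trivial.

**Step 3: combining the bounds.** Put $\lambda_d=1/d-1/(d+1)$ for $d<r$, and $\lambda_r=1/r$, so that $\sum_{d\ge d_0}\lambda_d=1/d_0$.

Suppose that $\mathcal E$ does not occur and that $E_l$ occurs for all $l$ in a set $J$ of size $r$. Then $d_0=|J\cap I|\ge1$, and $A_i\cap G_{i,d}$ occurs for every $i\in J\cap I$ and $d\ge d_0$. Therefore
$$\mathbb I(\text{at least }r\text{ events occur})\le\mathbb I_{\mathcal E}+\sum_{i\in I}\sum_{d=1}^r\lambda_d\,\mathbb I(A_i\cap G_{i,d}).$$
Take expectations. The result follows from (A9), the bound $\mathrm{pr}(\mathcal E)\le\binom n{r-1}(r-2)\delta s$, and the identity $\sum_d\lambda_d\rho^I_{i,d}=N_i^{-1}\sum_{k\in\mathcal N_i}y^I_k$. ∎

### A.5 Proof of Theorem 4

For a true PC null $j$, choose a set $I$ of $n-r+1$ studies whose base nulls are true. Apply Proposition 1 with $E_l=\{\max(P_{lj}/\omega_l,F_{lj})\le t\}$ and $A_i=\{P_{ij}\le\omega_it\}$. This gives
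$$\mathrm{pr}(S_j\le t)\le\Lambda t+\beta t^v\sum_l\mathrm{pr}(F_{lj}\le t).$$
For every data set, each study has at most $\eta mt^{1-v}/(n\beta)$ features with $F_{lj}\le t$. Summing over the true PC nulls gives at most $(\Lambda+\eta)mt$, which is (2). Taking $x=\alpha/m$ proves PFER and FWER control.

Let $V(x)$ count the true PC nulls with $P_j^*\le x$. For BH at level $\alpha'$ we have $V\le V(\alpha'R/m)$. Hence
$$\frac V{\max(R,1)}\le\sum_{k<m}\frac{V(\alpha'k/m)}{k(k+1)}+\frac{V(\alpha')}m .$$
By (2), the right side has expectation at most $\alpha'h_m$. Take $\alpha'=\alpha/h_m$.

Finally, take $\alpha'=\alpha$. On the event $|R/k_m-1|\le\delta$, the false discovery proportion is at most $V\{\alpha(1+\delta)k_m/m\}/\{(1-\delta)k_m\}$. Thus $\mathrm{FDR}\le\alpha(1+\delta)/(1-\delta)+o(1)$ for every $\delta\in(0,1)$. ∎

### A.6 Proof of Theorem 5

Let $I$ attain the maximum defining $\Lambda$. Under either condition of the theorem, $\theta=\omega_it/N_i$ is the same for all $i\in I$. Define an outlier model as follows.

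- If $|D_k|<r$, subject $k$ receives the mark $D_k\cap I$ with probability $\theta$.
- If $|D_k|\ge r$, put $a=|D_k\cap I|$ and $d=r-|D_k\setminus I|$, so that $1\le d\le a$. With probability $a\theta/d\le1$, the mark is the union of $D_k\setminus I$ and a uniformly chosen $d$-subset of $D_k\cap I$.

Otherwise the mark is empty. In both cases $\mathrm{pr}(i\in J_k)=\theta$ for $i\in D_k\cap I$.

Set $P_{lj}=\omega_lt$ if some mark contains $l$, and $P_{lj}=1$ otherwise. Let the base nulls in $I$ be true and the others false. Then the PC null is true and Assumptions 1 and 2 hold. Every nonempty mark meets $I$, so $\mathrm{pr}(P_{lj}<1)\le nt$. The probabilities that the subjects receive a mark of size $r$ sum to $\Lambda t$. By independence,
$$p=\mathrm{pr}(T_j\le t)\ge1-e^{-\Lambda t}.$$

Now generate the features independently. With probability $1-\varepsilon$, a feature follows the model above. With probability $\varepsilon$, all its base nulls are false and its $p$-value vector is a constant, drawn from the above law conditioned on $T_j\le t$. Given these choices, Assumptions 1 and 2 hold. So any valid procedure has $E(V)\le\alpha$ in the mixture.

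Given all the $p$-values, a feature with $T_j>t$ is null. A feature with $T_j\le t$ is non-null with odds $\varepsilon:(1-\varepsilon)p$. Consequently
$$E(R-V)\le\frac{\varepsilon}{(1-\varepsilon)p}\,E(V)\le\frac{\varepsilon\alpha}{(1-\varepsilon)(1-e^{-\Lambda t})}.$$
Dividing by $\varepsilon m$ completes the proof. ∎
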